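# Trace moments from linearly many local measurement settings and one round of feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many single-qubit measurement settings are needed to estimate nonlinear properties of an $N$-qubit state, when each setting may be repeated exponentially often. With one round of feedback, $O(nN/\epsilon^2)$ settings give the $n$th trace moment or partial-transpose moment of any state to additive error $\epsilon$. The bound extends to all multi-copy observables whose entrywise absolute value has bounded operator norm, and it improves with the accuracy of a classical prior. In contrast, settings chosen without reference to the state or the prior must be exponentially numerous to estimate the purity in the worst case, whatever the post-processing. We also obtain the von Neumann entropy from polynomially many settings whenever the Rényi entropy of order $1/2$ is $O(\log N)$.

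---

*Introduction—* Randomized measurements (RMs) give access to multi-copy observables (MCOs) $\mathrm{Tr}(O\rho^{\otimes n})$, such as the purity, through single-qubit rotations alone [1–3]. Their cost has two parts: the number $N_U$ of settings and the number $N_M$ of shots per setting. For the purity, the product $N_UN_M$ must be exponential in $N$ for any single-copy protocol [4]; see Refs. [5, 6] for recent sharp results. On many platforms, however, a new setting costs far more than another shot, which makes $N_U$ a resource in its own right.

Common randomized measurements (CRM), introduced by Vermersch *et al.* [7], target this resource. They use a classical prior $\sigma\approx\rho$ as a control variate in post-processing. For the purity $p_2=\mathrm{Tr}\rho^2$ and $N_M\to\infty$, the leading term of the CRM variance bound is

$$\frac{4\cdot 3^N p_2\,\|\rho-\sigma\|_2^2}{N_U}.\tag{1}$$

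A good prior lowers the prefactor, but the exponential remains. Importance sampling of the rotations gives large gains for particular states [8], and Refs. [7, 8] both suggest studying adaptive schemes. Polynomial guarantees are known under spatial factorization assumptions [9], and a single setting can suffice if global random unitaries are available [10]. To our knowledge, no local protocol has been shown to estimate the purity of every state with subexponentially many settings.

In this work we show that a linear number suffices, provided the settings are chosen after one measurement of the populations of $\rho$. We then prove that local settings chosen blindly cannot achieve this, under any post-processing. The exponential growth in Eq. (1), though not its base, is therefore unavoidable when the prior is used only after the experiment.

The protocol combines known ingredients. These are the parity scans used for GHZ states [11] and the importance sampling of direct fidelity estimation [12] and of replica Monte Carlo [13]. Positivity of $\rho$ bounds the resulting sampling weights for every state. The lower bound rests on a tail estimate for multilinear forms of low tensor rank. Proofs not given in the main text are in the supplemental material (SM).

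*Local settings & matrix elements—* A *local setting* is a product of single-qubit unitaries followed by a computational-basis measurement of all qubits. There are no ancillas and no feed-forward within a shot. If $O$ acts on a subsystem, $N$ is the size of that subsystem. We write $\rho_{st}=\langle s|\rho|t\rangle$ and $P_s=\rho_{ss}$. Positivity gives

$$|\rho_{st}|^2\le P_sP_t.\tag{2}$$

Any matrix element can be measured with at most $N+1$ settings [11]. Let $D$ be the set of the $d$ positions where $s$ and $t$ differ. On each $i\in D$, measure $e^{-i\varphi}|t_i\rangle\langle s_i|+\mathrm{h.c.}$, and measure $Z$ elsewhere. Let $Y_\varphi$ be the product of the signs obtained on $D$ if all other outcomes agree with $s$, and zero otherwise.

Expanding the tensor product gives $\mathbb E[Y_\varphi]=\sum_{j=0}^d\gamma_je^{i(2j-d)\varphi}$ with $\gamma_0=\rho_{st}$. Hence

$$\rho_{st}=\frac1{d+1}\sum_{\ell=0}^{d}e^{id\varphi_\ell}\,\mathbb E[Y_{\varphi_\ell}],\qquad \varphi_\ell=\frac{\pi\ell}{d+1}.\tag{3}$$

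We call these $d+1$ settings a *scan*. Replacing expectations by sample means gives an unbiased estimator $\hat\rho_{st}$ with $\mathbb E|\hat\rho_{st}-\rho_{st}|^2\le1/N_M$.

*Estimation of the purity—* We first explain the mechanism for $N_M\to\infty$. One setting gives $P$. Set $q_s=(P_s+\sigma_{ss})/2$, draw $s$ and $t$ independently from $q$, scan $\rho_{st}$, and form

$$\xi=\mathrm{Tr}\,\sigma^2+\frac{|\rho_{st}|^2-|\sigma_{st}|^2}{q_sq_t}.$$

Then $\mathbb E[\xi]=p_2$. By Eq. (2) and the Cauchy–Schwarz inequality, $|\rho_{st}|+|\sigma_{st}|\le2\sqrt{q_sq_t}$, so $\mathbb V[\xi]\le4\sum_{s,t}|\rho_{st}-\sigma_{st}|^2$. Averaging $L$ draws, with a budget of $N_U=1+L(N+1)$ settings, gives

$$\mathbb V[\hat p_2]\le\frac{4(N+1)\,\|\rho-\sigma\|_2^2}{N_U-1}.\tag{4}$$

The factor $3^Np_2\ge(3/2)^N$ of Eq. (1) has become $N+1$. Since $\|\rho-\sigma\|_2^2\le2$, this scaling does not need a good prior.

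*Estimation of MCOs with feedback—* Let $|O|$ be the matrix of absolute values of the entries of $O$ in the computational basis, and let $\|O\|_{\rm abs}$ be its operator norm. This quantity also governs classical path-sampling algorithms [14]. Let $F=\|\sqrt\rho\sqrt\sigma\|_1^2$ be the fidelity of the prior.

**Theorem 1.** *Let $O$ be a Hermitian $n$-copy observable, $\rho$ an unknown $N$-qubit state and $\sigma$ a known one. Let $L\ge1$ and $N_M\ge32n^34^N$. There is a two-round protocol with $N_U\le1+nL(N+1)$ local settings that returns an unbiased estimator $\hat O$ of $\mathrm{Tr}(O\rho^{\otimes n})$. With probability at least $0.999$ over the first round, its conditional variance satisfies*

$$\mathbb V[\hat O]\le\frac{C\,\|O\|_{\rm abs}^2}{L}\left(1-F^n+\frac{n^34^N}{N_M}\right),\tag{5}$$

*where $C$ is a universal constant. If it is known that $\rho_{ss}\le(1+1/n)\sigma_{ss}$ for all $s$, the first round can be omitted.*

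The proof is in SM, App. A. For any $\rho$ and $\sigma$, additive error $\epsilon\le\|O\|_{\rm abs}$ is reached with $O(nN\|O\|_{\rm abs}^2/\epsilon^2)$ settings.

The theorem saves settings, and we claim no saving in shots or classical computation. For the purity, allocating shots unevenly brings their expected total to $O(3^N/\epsilon^2)$, still with $O(N/\epsilon^2)$ settings (App. D).

*Priors that enter only in post-processing—* In CRM, the settings depend neither on $\sigma$ nor on earlier outcomes. One might hope to keep this feature and still obtain Eq. (4), by using correlated rotations or a nonlinear estimator. The next result excludes this. Throughout, $c=2\times10^{-5}$, a value we have not optimized, and $N_0$ is a sufficiently large universal constant.

**Theorem 2.** *Let $N\ge N_0$ and $0<\delta\le1/2$. Suppose a protocol draws at most $e^{cN}$ local settings from an arbitrary joint distribution that does not depend on $\rho$ or $\sigma$. It then receives $\sigma$ and the exact outcome probabilities of $\rho$ in these settings, and outputs $\hat p_2$. There are states with*

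$$(1-\delta)\sigma\le\rho\le(1+\delta)\sigma\tag{6}$$

*for which $|\hat p_2-p_2|\le\delta/20$ has probability less than $2/3$.*

Under Eq. (6), the guess $\mathrm{Tr}\,\sigma^2$ already has error at most $2\delta$. In the worst case, subexponentially many blind settings thus improve on doing no experiment by only a constant factor.

Equation (6) also implies $1-F\le\delta^2$ (App. A). Theorem 1 therefore reaches error $\delta/20$ with $O(N)$ settings chosen from $\sigma$ alone. The same prior leads to a linear cost if it is consulted before the experiment, and to an exponential cost if it is consulted afterwards.

For Pauli settings the obstruction is elementary: a given setting sees the coherence of a GHZ state in a random Pauli frame with probability $(2/3)^N$. Generic settings always see this coherence, and nearly parallel settings can be combined with large coefficients to amplify it. The proof (Apps. B and C) hides the coherence behind many weak GHZ components in other frames. These barely change the purity, yet they mask the signal in every linear combination of the data.

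*Example 1: Entanglement spectrum and von Neumann entropy—* Sampling a submatrix of $\rho$ gives its spectrum, as in the approximation of integral operators by random kernel matrices [15]. No polynomial approximation of $S=-\mathrm{Tr}\,\rho\ln\rho$ is then needed. We write $S_2=-\ln p_2$ and $S_{1/2}=2\ln\mathrm{Tr}\sqrt\rho$.

**Theorem 3.** *For $0<\epsilon<1$, two-round protocols with $N_M=2^{O(N)}\mathrm{poly}(1/\epsilon)$ estimate, with probability at least $2/3$:*

*(a) the ordered spectrum of any state to Euclidean error $\epsilon$, using $O(N/\epsilon^4)$ local settings;*

*(b) $S_2$ to additive error $\epsilon$, using $O(Ne^{S_*}/\epsilon^2)$ local settings, given a bound $S_2\le S_*$;*

*(c) $S$ to additive error $\epsilon$, using $e^{2S_*}\mathrm{poly}(N/\epsilon)$ local settings, given a bound $S_{1/2}\le S_*$.*

In particular, a subsystem with $S_{1/2}=O(\log N)$ needs only polynomially many settings. Some exponential dependence on $S_*$ is necessary. For $N\ge N'\ge N_0$, no adaptive protocol with $e^{cN'}$ local settings estimates $S$ or $S_2$ to error $1/5$, with probability $2/3$, on all states of rank at most $2^{N'}$. We prove Theorem 3 in App. D and this converse in App. E.

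*Example 2: Mixed-state entanglement and error mitigation—* An operator that permutes the $n$ copies, possibly differently on each qubit, is a permutation matrix. Its Hermitian part has $\|O\|_{\rm abs}\le1$, and this remains true if it is first multiplied by Pauli strings. Theorem 1 therefore gives each of the following to additive error $\epsilon$, for every state, with $O(nN/\epsilon^2)$ settings:

- the trace moments $\mathrm{Tr}\rho^n$;
- the partial-transpose moments $\mathrm{Tr}[(\rho^{T_A})^n]$ [16];
- the quantities $\mathrm{Tr}(Q\rho^n)$ used in virtual distillation, for a Pauli string $Q$;
- the correlators $\mathrm{Tr}(\rho^aQ\rho^{n-a}Q')$ of Pauli strings, which enter bounds on the quantum Fisher information [17].

*Conclusion and outlook—* For the standard MCOs, the exponential cost of local single-copy measurements can be placed entirely in the repetitions. In the worst case, this requires that information about the state be used to choose the settings. It remains open whether the factor $N$ can be removed, whether adaptively chosen Pauli settings suffice, and how small the total number of shots can be when $N_U$ is polynomial.

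---

# Supplemental Material

## Appendix A: Statistical analysis of the two-round protocol

In this appendix we prove Theorem 1.

### 1. First round

Measure $N_M$ shots in the computational basis, with empirical frequencies $\hat P_s$, and set

$$w_s=\Big(1+\frac1n\Big)\hat P_s+\frac1{n2^N}.$$

Then $\sum_sw_s=1+2/n$. The event $w_s<P_s$ requires both $P_s>1/(n2^N)$ and $\hat P_s<(1-\frac1{n+1})P_s$. The multiplicative Chernoff bound and a union bound give

$$\Pr[\exists s:\ w_s<P_s]\le2^N\exp\Big(-\frac{N_M}{8n^32^N}\Big).\tag{A1}$$

This is below $10^{-3}$ for $N_M\ge32n^34^N$. If $P_s\le(1+1/n)\sigma_{ss}$ is known, we use $\sigma_{ss}$ in place of $\hat P_s$, and $w\ge P$ holds without any measurement.

### 2. Second round

Let $\mathbf s=(s^1,\dots,s^n)$ label the basis of $n$ copies, and put $w_{\mathbf s}=\prod_jw_{s^j}$. We may assume $\Lambda=\|O\|_{\rm abs}>0$. Define the vectors

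$$a_{\mathbf s}=\sqrt{w_{\mathbf s}+(\sigma^{\otimes n})_{\mathbf{ss}}},\qquad u=\sum_{k\ge0}\Big(\frac{|O|}{2\Lambda}\Big)^ka.$$

Since $\|a\|^2\le e^2+1<9$, we have $\|u\|\le6$. With vector inequalities read entrywise,

$$u\ge a>0,\qquad|O|u=2\Lambda(u-a)\le2\Lambda u,\qquad\mathcal N:=u^T|O|u\le36\Lambda.\tag{A2}$$

Draw $(\mathbf s,\mathbf t)$ with probability $|O_{\mathbf{ts}}|u_{\mathbf s}u_{\mathbf t}/\mathcal N$. Perform $n$ independent scans and form

$$\xi=\frac{\mathcal N}{u_{\mathbf s}u_{\mathbf t}}\,\frac{O_{\mathbf{ts}}}{|O_{\mathbf{ts}}|}\Big(\prod_{j=1}^n\hat\rho_{s^jt^j}-(\sigma^{\otimes n})_{\mathbf{st}}\Big).$$

With $\Delta=\rho^{\otimes n}-\sigma^{\otimes n}$, we have $\mathbb E[\xi]=\mathrm{Tr}(O\Delta)$ for every outcome of the first round. We let $\hat O$ be $\mathrm{Tr}(O\sigma^{\otimes n})$ plus the mean of $L$ independent values of $\mathrm{Re}\,\xi$. This estimator is unbiased and uses at most $1+nL(N+1)$ settings.

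### 3. Variance

Assume $w\ge P$, and let $V_{\mathbf{st}}$ be the variance of $\prod_j\hat\rho_{s^jt^j}$. Then

$$\mathbb E|\xi|^2=\mathcal N\sum_{\mathbf s,\mathbf t}|O_{\mathbf{ts}}|\,\frac{|\Delta_{\mathbf{st}}|^2+V_{\mathbf{st}}}{u_{\mathbf s}u_{\mathbf t}}.\tag{A3}$$

Put $\nu=n^34^N/N_M\le1$. We have $|\rho_{st}|^2\le w_sw_t$ and $1/N_M\le(\nu/n)w_sw_t$. Expanding the product and bounding each term,

$$V_{\mathbf{st}}\le\prod_j\Big(|\rho_{s^jt^j}|^2+\frac1{N_M}\Big)-\prod_j|\rho_{s^jt^j}|^2\le w_{\mathbf s}w_{\mathbf t}\big[(1+\nu/n)^n-1\big]\le2\nu\,u_{\mathbf s}^2u_{\mathbf t}^2.$$

Shot noise thus contributes at most $2\nu\mathcal N^2$ to Eq. (A3).

By Uhlmann's theorem, there are matrices with $AA^\dagger=\rho^{\otimes n}$, $BB^\dagger=\sigma^{\otimes n}$ and $\|A-B\|_2^2=2(1-F^{n/2})$. Row $\mathbf s$ of $A$ and row $\mathbf s$ of $B$ each have norm at most $u_{\mathbf s}$. Let $r_{\mathbf s}$ be the norm of row $\mathbf s$ of $A-B$. The identity $\Delta=(A-B)A^\dagger+B(A-B)^\dagger$ gives $|\Delta_{\mathbf{st}}|\le r_{\mathbf s}u_{\mathbf t}+u_{\mathbf s}r_{\mathbf t}$. Since $|O|$ is symmetric, Eq. (A2) yields

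$$\sum_{\mathbf s,\mathbf t}|O_{\mathbf{ts}}|\frac{|\Delta_{\mathbf{st}}|^2}{u_{\mathbf s}u_{\mathbf t}}\le4\sum_{\mathbf s}r_{\mathbf s}^2\frac{(|O|u)_{\mathbf s}}{u_{\mathbf s}}\le16\Lambda(1-F^{n/2}).$$

Therefore $\mathbb E|\xi|^2\le576\Lambda^2(1-F^n)+2592\Lambda^2\nu$, which proves Eq. (5). ∎

We also verify the claim made after Theorem 2. Under Eq. (6), the outcome distributions $p,q$ of any measurement on $\rho,\sigma$ obey $\sum(\sqrt p-\sqrt q)^2\le\sum(p-q)^2/q\le\delta^2$. Some measurement attains the quantum fidelity, so $1-F\le2(1-\sqrt F)\le\delta^2$.

## Appendix B: Tails of low-rank multilinear forms

In this appendix we show that a sum of few product functions has a heavy upper tail, whatever cancellations occur among its terms.

Let $\Omega\subset\mathbb R^3$ be the 12 vertices of a regular icosahedron inscribed in the unit sphere. It is a spherical 5-design: polynomials of degree at most five have the same mean on $\Omega$ as on the sphere.

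For $e\in\Omega$, let $|e\rangle$ be the qubit state with Bloch vector $e$. Write $|e\rangle\langle-e|=\zeta_e\cdot(X,Y,Z)/\sqrt2$. The vector $\zeta_e\in\mathbb C^3$ has unit norm, and

$$\zeta_e\zeta_e^\dagger=\tfrac13\mathbb 1+\tfrac12\big(\tfrac13\mathbb 1-ee^T\big)+\tfrac i2[e]_\times,\tag{B1}$$

where $[e]_\times$ is the matrix of the cross product with $e$.

Fix one of the two choices $z_e=\zeta_e$ or $z_e=e$. A function of $R=(e_1,\dots,e_N)\in\Omega^N$ has *rank at most $m$* if

$$f(R)=\langle T|z_{e_1}\otimes\dots\otimes z_{e_N}\rangle,$$

where $T\in(\mathbb C^3)^{\otimes N}$ is a sum of at most $m$ product vectors. In this appendix $R$ is uniformly distributed.

### 1. Fourth moment

**Lemma 1.** *If $f$ has rank at most $m$, then $\max|f|^2\ge(6/5)^N\,\mathbb E|f|^2/m$.*

*Proof.* Normalize $\|T\|=1$. Both choices have $\mathbb E[z_ez_e^\dagger]=\mathbb 1/3$, so $\mathbb E|f|^2=3^{-N}$. Every reduced state $T_A$ of $T$ has rank at most $m$, hence $\mathrm{Tr}\,T_A^2\ge1/m$. We relate $\mathbb E|f|^4$ to these purities, as in the analysis of the product test [18]. On $\mathbb C^3\otimes\mathbb C^3$, let $\mathbb S$ be the swap and let $\Phi=\sum_{a,b}|aa\rangle\langle bb|\ge0$.

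For $z_e=e$, set

$$M=\mathbb E[(e\otimes e)(e\otimes e)^T]=\frac{\mathbb 1+\mathbb S+\Phi}{15}\ge\frac{\mathbb 1+\mathbb S}{15}\ge0.$$

Then

$$\mathbb E|f|^4=\langle T\otimes T|M^{\otimes N}|T\otimes T\rangle\ge15^{-N}\sum_A\mathrm{Tr}\,T_A^2\ge\frac{(2/15)^N}m.$$

For $z_e=\zeta_e$, set $M=\mathbb E[(\zeta_e\otimes\bar\zeta_e)(\zeta_e\otimes\bar\zeta_e)^\dagger]$. By the design property, $M$ is rotation invariant. The three terms of Eq. (B1) lie in inequivalent irreducible representations of dimensions $1,5,3$, and their squared norms are $1/3,1/6,1/2$. By Schur's lemma, $M$ has eigenvalues $1/3,1/30,1/6$ on these spaces. The projector on the first is $\Phi/3$, so $M\ge\mathbb 1/30+\Phi/10$. Thus

$$\mathbb E|f|^4=\langle T\otimes\bar T|M^{\otimes N}|T\otimes\bar T\rangle\ge\sum_A10^{-|A|}30^{|A|-N}\,\mathrm{Tr}\,T_A^2\ge\frac{(2/15)^N}m.$$

In both cases the claim follows from $\max|f|^2\ge\mathbb E|f|^4/\mathbb E|f|^2$. ∎

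### 2. Tail amplification

**Lemma 2.** *Let $f$ have rank at most $m$, and suppose $\Pr[|f|^2\ge\tau]\ge\eta>0$. For every integer $1\le k\le N$,*

$$\Pr\Big[|f|^2\ge\Big(\frac65\Big)^k\frac{\eta\tau}{2m^3}\Big]\ge\frac{\eta^2}{4m^2}\,e^{-11k^2/N}.\tag{B2}$$

The gain in magnitude is exponential in $k$, while the loss in probability is exponential only in $k^2/N$.

*Proof.* Call the event in Eq. (B2) $\mathcal E$. Fix a set $B$ of $k$ sites and write $R=(x,y)$ with $x\in\Omega^B$. All the functions $f(\cdot,y)$ lie in one space $\mathcal V$ spanned by at most $m$ product functions on $\Omega^B$.

Take a basis $(g_a)$ of $\mathcal V$ and choose $\dim\mathcal V$ points $x_b$ that maximize $|\det(g_a(x_b))|$. By Cramer's rule, the interpolating functions for these points are bounded by one. Hence

$$\max_x|g(x)|\le m\max_b|g(x_b)|\qquad\text{for all }g\in\mathcal V.\tag{B3}$$

For at least a fraction $\eta/2$ of the $y$, we have $\Pr_x[|f(x,y)|^2\ge\tau]\ge\eta/2$, and so $\mathbb E_x|f(x,y)|^2\ge\eta\tau/2$. For each such $y$, Lemma 1 on the sites $B$ and Eq. (B3) show that $(x_b,y)\in\mathcal E$ for some $b$. By the pigeonhole principle, there is a single point $x_B$, independent of $y$, with

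$$\Pr_y[(x_B,y)\in\mathcal E]\ge\frac{\eta}{2m}.$$

We now average over $B$, using a second-moment computation familiar from sparse detection problems [19]. Let $\mu_B(R)=12^k\,\mathbf 1[R|_B=x_B]$, and let $\mu$ be the mean of $\mu_B$ over all $k$-subsets $B$. Then $\mathbb E[\mu\mathbf 1_{\mathcal E}]\ge\eta/(2m)$ and $\mathbb E[\mu_B\mu_{B'}]\le12^{|B\cap B'|}$.

A fixed set of $j$ sites lies in a random $B'$ with probability at most $(k/N)^j$. Expanding $(1+11)^{|B\cap B'|}$ therefore gives

$$\mathbb E[\mu^2]\le\sum_j\binom kj\Big(\frac{11k}N\Big)^j\le e^{11k^2/N}.$$

The inequality $\mathbb E[\mu\mathbf 1_{\mathcal E}]^2\le\mathbb E[\mu^2]\Pr[\mathcal E]$ completes the proof. ∎

From now on $k=\lfloor N/250\rfloor$ and $m\le e^{cN}$. Since $15c+22/250^2<\ln(6/5)/250$,

$$N^8m^{15}e^{22k^2/N}(5/6)^k\to0\qquad(N\to\infty).\tag{B4}$$

## Appendix C: Lower bound for settings chosen blindly

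In this appendix we prove Theorem 2. We construct a random pair $(\rho,\sigma)$ on which any fixed list of $m\le e^{cN}$ settings, with any estimator, succeeds with probability at most $1/2+o(1)$. The $o(1)$ terms are uniform in $\delta$ and in the settings. Averaging over the protocol's randomness then gives the theorem.

### 1. The states

Let $K=\lceil9N^3m^5e^{11k^2/N}\rceil$, and draw $R_0,\dots,R_K$ independently and uniformly from $\Omega^N$. With $|R\rangle=\bigotimes_i|e_i\rangle$, put

$$C_j=|R_j\rangle\langle-R_j|,\qquad\Pi_j=C_jC_j^\dagger+C_j^\dagger C_j,\qquad H=C_0+C_0^\dagger.$$

Each $\Pi_j$ is a projector of rank two. For independent standard complex Gaussians $g_1,\dots,g_K$ and a uniformly random sign, define

$$\sigma=\frac{\Pi_0}4+\frac H8+\frac1{4K}\sum_{j=1}^K\Pi_j,\qquad W=\frac1{4K\sqrt N}\sum_{j=1}^K(g_jC_j+\mathrm{h.c.}),$$

$$\rho_\pm=\sigma+\delta\Big(\pm\frac H8+W\Big).$$

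The operator $\sigma$ has unit trace, and $\sigma\ge\Pi_0/8+\sum_{j\ge1}\Pi_j/(4K)$. Except with probability $Ke^{-N}=o(1)$, all $|g_j|^2\le N$. In that case $\rho_\pm$ is a state satisfying Eq. (6). On the exceptional event the estimator may output anything.

### 2. The purity reveals the sign

We have $\mathbb E\|W\|_2^2=1/(8KN)$, and

$$\big|\mathrm{Tr}\rho_\pm^2-\mathrm{Tr}(\sigma\pm\delta H/8)^2\big|\le2\delta\|W\|_2.$$

For $j\ge1$, $\mathbb E|\mathrm{Tr}(\Pi_jH)|\le\mathbb E\,\mathrm{Tr}(\Pi_j\Pi_0)=4\cdot2^{-N}$. With probability $1-o(1)$, therefore,

$$\mathrm{Tr}(\sigma+\delta H/8)^2-\mathrm{Tr}(\sigma-\delta H/8)^2=\frac\delta2\mathrm{Tr}(\sigma H)=\delta\Big(\frac18+o(1)\Big).$$

Given $R_0,\dots,R_K$, an estimate of the purity to error $\delta/20<\delta/16$ thus determines the sign, except with probability $o(1)$.

### 3. The data do not reveal the sign

Let setting $\ell$ measure qubit $i$ along the axis $b_i^\ell$. Define $v(R)\in\mathbb C^m$ by $v_\ell(R)=\prod_ib_i^\ell\cdot\zeta_{e_i}$. In setting $\ell$, the diagonal entries of $C_j$ are $2^{-N/2}v_\ell(R_j)$ times the product of the outcome signs. Given $R_0,\dots,R_K$, all outcome probabilities are therefore functions of

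$$\pm\frac{K\sqrt N}2\,v(R_0)+\sum_{j=1}^Kg_jv(R_j).\tag{C1}$$

Define

$$h(R)=\min\Big\{\|a\|^2:\ \sum_{j=1}^Ka_jv(R_j)=v(R)\Big\},$$

with $h=\infty$ if there is no solution. Flipping the sign in Eq. (C1) is equivalent to shifting the vector $g$ by $K\sqrt N\,a$, where $a$ attains $h(R_0)$. By Pinsker's inequality, the two laws of the data are within total variation distance $K\sqrt{Nh(R_0)}$. It remains to show that this tends to zero in probability.

Let $G=\sum_{j\ge1}v(R_j)v(R_j)^\dagger$ and $G'=G+v(R_0)v(R_0)^\dagger$. Then $h$ is the increasing limit of $h_\kappa=v^\dagger(G+\kappa\mathbb 1)^{-1}v$ as $\kappa\downarrow0$.

The $K+1$ numbers $v(R_j)^\dagger(G')^{+}v(R_j)$, where $+$ denotes the pseudoinverse, are exchangeable and sum to $\mathrm{rank}\,G'\le m$. The one with $j=0$ equals $h(R_0)/(1+h(R_0))$, read as $1$ if $h(R_0)=\infty$. Hence $\Pr[h(R_0)\ge1]\le2m/K$. By Markov's inequality, with probability at least $1-1/N$ over $R_1,\dots,R_K$,

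$$\Pr_{R_0}[h(R_0)\ge1]\le\frac{2mN}K<\frac{e^{-11k^2/N}}{4N^2m^4}.\tag{C2}$$

Fix such $R_1,\dots,R_K$. The function $h_\kappa$ is the sum of $|f|^2$ over the $m$ coordinates $f$ of $(G+\kappa\mathbb 1)^{-1/2}v$, and each coordinate has rank at most $m$. Set

$$\eta=\frac1{Nm},\qquad\tau=2Nm^4(5/6)^k.$$

If some coordinate had $\Pr[|f|^2\ge\tau]\ge\eta$, Lemma 2 would give $\Pr[|f|^2\ge1]\ge e^{-11k^2/N}/(4N^2m^4)$. This contradicts Eq. (C2), because $|f|^2\le h$.

A union bound over the coordinates and the limit $\kappa\downarrow0$ give $\Pr_{R_0}[h(R_0)>m\tau]\le1/N$. So, with overall probability at least $1-2/N$,

$$K^2Nh(R_0)=O\big(N^8m^{15}e^{22k^2/N}(5/6)^k\big),$$

which tends to zero by Eq. (B4). The sign cannot be guessed with probability above $1/2+o(1)$, and Theorem 2 follows. ∎

## Appendix D: Estimating the spectrum and entropies

In this appendix we prove Theorem 3 and the shot count quoted for the purity. We run the first round of App. A with $n=1$ and set $q=w/3$. By Eq. (A1), $O(N2^N)$ shots ensure with probability $0.999$ that the distribution $q$ satisfies $q_s\ge P_s/3$. It always satisfies $q_s\ge2^{-N}/3$. We condition on the first event.

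### 1. Spectrum

Draw $s_1,\dots,s_L$ independently from $q$, and define

$$\Gamma_{ij}=\frac{\rho_{s_is_j}}{L\sqrt{q_{s_i}q_{s_j}}},\qquad|\phi_s\rangle=\frac{\sqrt\rho\,|s\rangle}{\sqrt{q_s}}.$$

The matrix $\Gamma$ is the Gram matrix of the vectors $\phi_{s_i}/\sqrt L$. It thus has the same nonzero eigenvalues as $\bar\rho=L^{-1}\sum_i|\phi_{s_i}\rangle\langle\phi_{s_i}|$. Moreover $\mathbb E[\bar\rho]=\rho$ and

$$\mathbb E\|\bar\rho-\rho\|_2^2\le\frac1L\sum_s\frac{P_s^2}{q_s}\le\frac3L.$$

At most $L^2$ scans give a Hermitian estimate $\hat\Gamma$ with $\mathbb E\|\hat\Gamma-\Gamma\|_2^2\le9\cdot4^N/N_M$. Let $\hat\lambda$ list its positive eigenvalues in decreasing order, and let $\lambda$ list those of $\rho$, both padded with zeros.

By the Hoffman–Wielandt inequality, the Euclidean distance between the ordered spectra of two Hermitian matrices is at most their Hilbert–Schmidt distance. Applying it twice,

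$$\mathbb E\|\hat\lambda-\lambda\|_2^2\le\frac6L+\frac{18\cdot4^N}{N_M}.$$

Part (a) follows with $L=O(\epsilon^{-2})$ and $N_M=O(4^N/\epsilon^2)$.

### 2. Second Rényi entropy

Draw $s,t$ independently from $q$. Obtain two independent estimates $\hat\rho_{st}$ and $\hat\rho'_{st}$, each with variance at most $V_{st}$. Then $\xi=\mathrm{Re}(\hat\rho_{st}\overline{\hat\rho'_{st}})/(q_sq_t)$ has mean $p_2$. Using $|\rho_{st}|^2\le9q_sq_t$,

$$\mathbb E[\xi^2]\le\sum_{s,t}\frac{(|\rho_{st}|^2+V_{st})^2}{q_sq_t}\le18p_2+2\sum_{s,t}\frac{V_{st}^2}{q_sq_t}.\tag{D1}$$

With $6^N$ shots per setting for each estimate, the last term is at most $18(4/9)^N\le18p_2$. The mean of $L$ draws then has relative variance at most $36/(Lp_2)$. Part (b) follows from Chebyshev's inequality.

For additive error, fewer shots suffice. Let $q(s\wedge t)$ be the $q$-probability that a string agrees with $s$ at every position where $s$ and $t$ agree. Then $\mathbb E[Y_\varphi^2]\le3q(s\wedge t)$. A scan with $3q(s\wedge t)/(q_sq_t)$ shots in total, rounded up to a multiple of $d+1$, has $V_{st}\le q_sq_t$. Equation (D1) then gives $\mathbb E[\xi^2]\le20$.

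Before rounding, the expected number of shots per scan is

$$3\sum_{s,t}q(s\wedge t)=3\sum_{D\subseteq\{1,\dots,N\}}2^{|D|}=3^{N+1}.$$

This proves the expected total of $O(3^N/\epsilon^2)$ shots.

### 3. Von Neumann entropy

Let $0<\eta\le1/4$ and $r=\min\{2^N,\lceil e^{S_*}/\eta\rceil\}$. If $r<2^N$,

$$\sum_{i>r}\lambda_i\le\sqrt{\lambda_r}\,\mathrm{Tr}\sqrt\rho\le\frac{(\mathrm{Tr}\sqrt\rho)^2}r\le\eta.$$

If $r=2^N$, this tail is empty.

Apply part (a) with error $\eta/\sqrt r$. The first $r$ entries of $\hat\lambda$ and $\lambda$ then differ by at most $\eta$ in $\ell_1$ norm. Let $\tilde\lambda$ be a probability vector on $r$ entries that is closest in $\ell_1$ to the truncated $\hat\lambda$. It lies within $2\eta$ of that truncation, so $\|\tilde\lambda-\lambda\|_1\le4\eta$.

Two distributions on $2^N$ points at total variation distance at most $2\eta\le1/2$ have entropies that differ by at most $2\eta N\ln2+H_2(2\eta)$, where $H_2$ is the binary entropy [20]. This is at most $\epsilon$ for some $\eta$ with $1/\eta=\mathrm{poly}(N/\epsilon)$. The number of settings is $O(Nr^2/\eta^4)$, which proves part (c). ∎

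## Appendix E: Exponential dependence on the entropy is necessary

In this appendix we prove the converse stated after Theorem 3. The planted Gaussian instance is adapted from Ref. [21], which treats tensor-product queries under a conditioning assumption. Lemma 2 lets us work without that assumption. By padding with qubits in a known pure product state, it suffices to take $N'=N$.

Identify $\mathbb R^{3^N}$ with the coefficient vectors of the weight-$N$ Pauli strings $Q_\alpha$. Let $g$ be a standard real Gaussian vector, let $R$ be uniform in $\Omega^N$, and put $\mu_R=0.9\,N3^{N/2}\,e_1\otimes\dots\otimes e_N$. For $\theta\in\{0,1\}$, define

$$\rho_\theta=2^{-N}\Big(\mathbb 1+\frac1{N3^{N/2}}\sum_\alpha(g+\theta\mu_R)_\alpha Q_\alpha\Big).$$

For Hermitian matrices $A_\alpha$ of size $2^N$, Ref. [22] gives

$$\Pr\Big[\Big\|\sum_\alpha g_\alpha A_\alpha\Big\|\ge t\Big]\le2^{N+1}\exp\Big(-\frac{t^2}{2\|\sum_\alpha A_\alpha^2\|}\Big).$$

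Here $\sum_\alpha A_\alpha^2=\mathbb 1/N^2$, so the Gaussian part of $2^N\rho_\theta$ has norm at most $N^{-1/4}$ with probability $1-o(1)$. Both operators are then states. The eigenvalues of $2^N\rho_0$ are $1+o(1)$, and those of $2^N\rho_1$ are $1\pm0.9+o(1)$ in equal numbers. Their values of $S$, and also of $S_2$, differ by more than $0.49$ for large $N$. An estimate to error $1/5$ therefore determines $\theta$.

A setting with axes $b_i$ reveals only the number $\langle\bigotimes_ib_i,\,g+\theta\mu_R\rangle$. Fix the protocol's internal randomness. We may assume that it makes exactly $m$ linearly independent queries. Gram–Schmidt turns them into orthonormal vectors $u_1,\dots,u_m$. Each $u_\ell$ is determined by earlier answers and is a sum of at most $m$ product vectors.

The data are equivalent to the numbers $y_\ell=\langle u_\ell,g+\theta\mu_R\rangle$. For $\theta=0$, these are independent standard Gaussians, and the $u_\ell$ are independent of $R$. For fixed $R$, the likelihood ratio of $\theta=1$ to $\theta=0$ is

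$$\mathcal L_R=\exp\Big(\sum_\ell\beta_\ell y_\ell-\frac12\sum_\ell\beta_\ell^2\Big),\qquad\beta_\ell=\langle u_\ell,\mu_R\rangle.$$

Work under $\theta=0$ and condition on $y$. Each function $f_\ell(R)=\langle u_\ell,\bigotimes_ie_i\rangle$ has rank at most $m$ and $\mathbb E f_\ell^2=3^{-N}$. Set

$$\eta=\frac1{Nm},\qquad\tau=9\cdot3^{-N}N^3m^8e^{11k^2/N}(5/6)^k.$$

If $\Pr[f_\ell^2\ge\tau]\ge\eta$, Lemma 2 would give $\mathbb Ef_\ell^2\ge\frac98\,3^{-N}$, a contradiction. So with probability at least $1-1/N$, we have $\sum_\ell\beta_\ell^2\le N^23^Nm\tau$. This tends to zero by Eq. (B4).

Each $\beta_\ell$ is determined by $R$ and $y_1,\dots,y_{\ell-1}$. Stopping the martingale $\sum_\ell\beta_\ell y_\ell$ before $\sum_\ell\beta_\ell^2$ exceeds $\kappa$ gives

$$\Pr\Big[\Big|\sum_\ell\beta_\ell y_\ell\Big|>t\Big]\le\Pr\Big[\sum_\ell\beta_\ell^2>\kappa\Big]+\frac\kappa{t^2}.$$

Hence $\mathcal L_R\to1$ in probability. The total variation distance between the data under the two hypotheses is at most $\mathbb E(1-\mathcal L_R)_+=o(1)$. Thus $\theta$ cannot be identified with probability above $1/2+o(1)$, which proves the converse. ∎
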